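# A Short Proof of Support Recovery for Sparse Operator-Valued Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression between functions on multi-dimensional domains often involves many covariates, of which only a few matter. The FRCOMA method of Xu, Zhang and Zhang selects them through nonnegative kernel weights. Its main guarantee is support recovery, stated for known coefficient functions and for the joint estimator. We give short, self-contained proofs of both statements. The first, including its exponential error bound, follows from the gradient at one deterministic point. No optimality system is solved, no sample Gram matrix is inverted, and no limit theorem is used. The second follows from one comparison of objective values. This comparison shows that the statement is vacuous, because its local consistency hypothesis contradicts its other assumptions. We therefore also prove a nonvacuous guarantee for estimated coefficients and show that the accuracy it requires is sharp.

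## 1 INTRODUCTION

Climate fields, brain images and video signals are naturally treated as functions of several continuous arguments. Operator-valued kernels allow one such object to be regressed nonlinearly on others (Kadri et al., 2016). When several covariates are available, one also wants to know which of them the response depends on.

Xu, Zhang and Zhang (2026), hereafter XZZ, give each covariate a kernel operator $K_l$ and a weight $\theta_l\ge0$. On the training sample their model is

$$y=\sum_{l=1}^p\theta_l^*K_lu^*+\epsilon, \tag{1}$$

where $u^*$ is a vector of coefficient functions. Their main result is that penalized least squares recovers the support of $\theta^*$. Their Theorem 3 states this, with exponentially small error probability, when $u^*$ is known. Their Theorem 4 states it for the joint estimator $(\hat u,\hat\theta)$, provided that $\hat u$ is consistent.

Existing arguments work with an exact solution of the optimality conditions. They invert the active block of the sample Gram matrix, substitute into the inactive block, and follow the noise and both penalties through each step. We observe that an approximate solution is enough, and that the irrepresentable condition supplies one which does not depend on the data.

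This article makes three contributions: 1) We prove Theorem 3 of XZZ from one quadratic inequality and one Gaussian tail bound. 2) We prove their Theorem 4 as stated, by showing that its consistency hypothesis can never be met. 3) We extend the first proof to estimated coefficients, under an accuracy condition that cannot be relaxed.

Section 2 discusses earlier work. Section 3 gives the formulation and a deterministic support test. Section 4 states the theorems, Section 5 examines their hypotheses through examples, and Section 6 concludes. Appendices 1–3 contain the complete proofs of the two results of XZZ. Appendices 4 and 5 concern only the supplementary results.

## 2 RELATED WORK

### 2.1 Sign Consistency of the Lasso

Zhao and Yu (2006) prove sign consistency under the irrepresentable condition by solving the Karush–Kuhn–Tucker (KKT) equations on the true support and checking the remaining inequalities. Wainwright (2009) develops this into the primal-dual witness method, and Slawski and Hein (2013) apply it to the nonnegative Lasso. XZZ follow the argument of Zhao and Yu. A proof without a witness is given by van de Geer and Bühlmann (2009, Section 6), who combine an oracle inequality with a Schur complement identity derived from the KKT equations.

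Our proof needs neither the exact solution nor the block elimination, and its only random quantities are the $p$ inner products of the noise with the regressors. It exploits the positive definiteness of the full limiting Gram matrix, which XZZ assume. The methods above also reach singular designs, which we do not treat. The point at which we evaluate the gradient is classical. It is the noiseless Lasso solution of Fuchs (2004) for the limiting design, and it corresponds to the linearized pre-certificate of Vaiter, Peyré and Fadili (2014).

### 2.2 Active-Set Identification and Safe Screening

In optimization it is well known that a good approximate solution identifies the nondegenerate active constraints (Burke and Moré, 1988). Safe screening turns this into a test, by enclosing the primal or dual solution in a ball on which the relevant signs are constant (El Ghaoui et al., 2012; Fercoq et al., 2015; Guyard et al., 2021). Proposition 1 below is an elementary test of this kind, and we claim no novelty for its principle. Screening applies such tests at computed points to save work. We apply one at a population point to prove consistency.

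### 2.3 Multiple Kernel Learning

Joint minimization over coefficients and $\ell_1$-penalized kernel weights is a form of the group Lasso (Bach et al., 2004). Bach (2008) studies its selection consistency under conditions on covariance operators, which differ from the assumptions of XZZ. Appendix 3 uses the balancing of two penalties that underlies this equivalence.

## 3 Sparse Kernel Weights and a Support Test

### 3.1 Operator Formulation

Let $\mathcal Y=L^2(\Omega_y)$ be the response space. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal Y^n$, and put $\|u\|_n=\|u\|/\sqrt n$. The Euclidean and $\ell_1$ norms of a real vector are $|\cdot|$ and $|\cdot|_1$.

We condition on the covariates $x_i^{(l)}$. Let $G_l=(g_l(x_i^{(l)},x_j^{(l)}))_{i,j\le n}$, where $g_l$ is a positive semidefinite scalar kernel. Let $T$ be a bounded, self-adjoint, positive semidefinite operator on $\mathcal Y$. Then $K_l=G_l\otimes T$ is self-adjoint and positive semidefinite on $\mathcal Y^n$. With $K_\theta=\sum_l\theta_lK_l$, the FRCOMA objective is

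$$q(u,\theta)=\|y-K_\theta u\|^2+\lambda_1\langle K_\theta u,u\rangle+\lambda_2\sum_{l=1}^p\theta_l,\qquad u\in\mathcal Y^n,\ \theta\in\mathbb R_+^p. \tag{2}$$

For fixed $u$, the function $q(u,\cdot)/n$ is quadratic. The matrix of its quadratic part is

$$C_n(u)=\Big(\tfrac1n\langle K_lu,K_hu\rangle\Big)_{l,h\le p}.$$

Since the weights are nonnegative, recovering their signs is the same as recovering their support.

### 3.2 A One-Point Support Test

The support of a minimizer can be read from the gradient at a nearby point.

**Proposition 1 (Support Test).** *Let $\theta^0\in\mathbb R^p_+$ vanish outside a set $S$. Suppose that*

$$F(\theta^0+\Delta)=F(\theta^0)+d^T\Delta+\Delta^TH\Delta,$$

*where $H$ is symmetric with eigenvalues in $[m,M]$ and $m>0$. Put $\rho=|d_S|/m$. If*

$$\theta_l^0>\rho\quad(l\in S),\qquad d_l>2M\rho\quad(l\notin S), \tag{3}$$

*then the minimizer of $F$ over $\mathbb R_+^p$ has support $S$.*

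*Proof.* See Appendix 1. ∎

## 4 Theoretical Properties

As in XZZ, $p$, $T$ and $\theta^*$ are fixed and $n\to\infty$. We write $S=\{l:\theta_l^*>0\}$, $K_*=K_{\theta^*}$ and $C_n=C_n(u^*)$. The assumptions are numbered as in XZZ.

### 4.1 Support Recovery with Known Coefficients

**Assumption 1 (Model).** Eq. (1) holds with deterministic $u^*\in\mathcal Y^n$ and $\theta^*\in\mathbb R_+^p$.

XZZ also require this representation to be unique up to scale. We do not need uniqueness.

**Assumption 2 (Noise).** The $\epsilon_i$ are independent centered Gaussian elements of $\mathcal Y$. Their covariance operator $\Gamma$ has finite trace and $\|\Gamma\|_{\rm op}\le\sigma^2$. Also, $\sup_iE\|y_i\|_{\mathcal Y}^2<\infty$.

In particular, for deterministic $f\in\mathcal Y^n$, the variable $\langle f,\epsilon\rangle$ is centered Gaussian with variance at most $\sigma^2\|f\|^2$.

**Assumption 3 (Penalties).** For some $c_1,c_2\in[0,1)$,

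$$\lambda_1\to0,\quad \frac{\lambda_1}{n^{(c_1-1)/2}}\to\infty,\quad\frac{\lambda_2}{n}\to0,\quad\frac{\lambda_2}{n^{(c_2+1)/2}}\to\infty,\quad\frac{n\lambda_1}{\lambda_2}\to0,$$

and the smoothness penalty has the scale

$$\langle K_*u^*,u^*\rangle=O(n). \tag{4}$$

XZZ state Eq. (4) in the paragraph following their Assumption 3, and their proof relies on it. Section 5.1 shows that their Theorem 3 is false without it. It is automatic when both of the next two assumptions hold.

**Assumption 4 (Spectrum).** The operator $T$ has finite rank, and the eigenvalues of $\sum_l\theta_l^*G_l$ lie in a fixed interval $[b_{\min},b_{\max}]\subset(0,\infty)$.

**Assumption 5 (Irrepresentable Condition).** The matrices $C_n$ converge to a positive definite matrix $C$, and $\|C_{S^cS}C_{SS}^{-1}\mathbf 1\|_\infty\le1-\xi$ for some $\xi\in(0,1)$.

We use the last inequality in the following form. Define the fixed vectors $a,v\in\mathbb R^p$ by $a_S=C_{SS}^{-1}\mathbf 1$, $a_{S^c}=0$ and $v=\mathbf 1-Ca$. Then

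$$v_l=0\quad(l\in S),\qquad v_l\ge\xi\quad(l\notin S). \tag{5}$$

This is the pattern that Proposition 1 asks of a gradient. Accordingly, we take as test point

$$\theta^0=\theta^*-\tfrac12ta,\qquad t=\lambda_2/n, \tag{6}$$

where the gradient of $q(u^*,\cdot)/n$ is essentially $tv$. This gives Theorem 3 of XZZ.

**Theorem 1 (Recovery with Known $u^*$).** *Under Assumptions 1–3 and 5, the minimizer $\tilde\theta$ of $q(u^*,\cdot)$ over $\mathbb R_+^p$ satisfies*

$$P\big(\operatorname{sign}\tilde\theta=\operatorname{sign}\theta^*\big)=1-o(e^{-n^{c_2}}).$$

*Proof.* See Appendix 2. ∎

### 4.2 Support Recovery of the Joint Estimator

Replacing $(u,\theta)$ by $(u/s,s\theta)$ preserves the fit and trades one penalty against the other. Because $n\lambda_1/\lambda_2\to0$, the trade favors small weights and large coefficients. Part (ii) below is Theorem 4 of XZZ.

**Theorem 2 (The Joint Estimator).** *Under Assumptions 1–5, let $(\hat u,\hat\theta)$ be a global minimizer of Eq. (2). Then:*

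*(i) $\|\hat u-u^*\|_n\to\infty$ in probability.*

*(ii) If $\|\hat u-u^*\|_n=o_p(1)$, then $P(\operatorname{sign}\hat\theta=\operatorname{sign}\theta^*)\to1$.*

*Proof.* See Appendix 3. ∎

**Remark 1.** By (i), statement (ii) is true but vacuous, so it gives no evidence that the joint estimator selects correctly. Choosing another representative $(cu^*,\theta^*/c)$ does not help, since (i) applies to every representative satisfying the assumptions. If the hypothesis of (ii) is weakened to consistency up to an $n$-dependent scale, the statement becomes false (Section 5.2).

### 4.3 Support Recovery with Estimated Coefficients

The purpose of Theorem 2(ii) is to allow for error in the coefficients. The test point in Eq. (6) gives a nonvacuous result of that kind.

**Theorem 3 (Recovery with Estimated Coefficients).** *Under Assumptions 1–5, let $\bar u$ be a random element of $\mathcal Y^n$, possibly dependent on $y$, such that*

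$$\max_l\|K_l(\bar u-u^*)\|_n=o_p(\lambda_2/n). \tag{7}$$

*If $\bar\theta$ minimizes $q(\bar u,\cdot)$ over $\mathbb R_+^p$, then $P(\operatorname{sign}\bar\theta=\operatorname{sign}\theta^*)\to1$.*

*Proof.* See Appendix 4. ∎

**Remark 2.** The argument in Appendix 5 of XZZ imposes no rate on the coefficient error, because its KKT system omits the contribution of $K_*(\hat u-u^*)$ to the residual. Section 5.2 shows that a rate is needed, and that $o_p$ in Eq. (7) cannot be replaced by $O_p$.

## 5 EXAMPLES

Both designs below have diagonal matrices $G_l$. These arise from the linear kernel when the observations of each covariate are orthogonal functions of suitable norms. Fix a unit vector $w\in\mathcal Y$ and any rates allowed by Assumption 3, such as $\lambda_1=n^{-1/3}$ and $\lambda_2=n^{5/6}$.

### 5.1 One-Covariate Scenario

Take $p=1$, $T=I$, $\theta^*=1$, $G_1=\operatorname{diag}(1/i)$ and $u_i^*=iw$. Then $K_1u^*=(w,\dots,w)$ and $C_n=1$, so every hypothesis of Theorem 1 holds except Eq. (4). The derivative of $q(u^*,\cdot)$ at zero is

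$$-2n+O_p(\sqrt n)+\lambda_1n(n+1)/2+\lambda_2.$$

Since $n\lambda_1\to\infty$, it is positive with probability tending to one, and then $\tilde\theta=0$. Hence Eq. (4) cannot be dropped.

### 5.2 Two-Covariate Scenario

Let $T$ be the projection onto $w$, and let $\Gamma w=0$. Take $\theta^*=(1,0)$ and $u_i^*=w$. Let $G_1=\operatorname{diag}(\alpha_i)$ and $G_2=\operatorname{diag}(\beta_i)$, where $\alpha$ repeats $(1,2,4)$ and $\beta$ repeats $(0,4,3)$. Then

$$C=\frac13\begin{pmatrix}21&20\\20&25\end{pmatrix},$$

and Assumptions 1–5 hold with $\xi=1/21$. In particular, the hypotheses of Theorems 1 and 3 can be met.

**Proposition 2 (Limits of Recovery).** *In this scenario:*

*(i) There is a $\bar u$ for which $\|\bar u-u^*\|_n$ and the left side of Eq. (7) are $O(\lambda_2/n)$, but $\bar\theta_2>0$ for all large $n$.*

*(ii) There are global minimizers $(\hat u,\hat\theta)$ and constants $\kappa_n>0$ with $\|\kappa_n\hat u-u^*\|_n\to0$, but $\hat\theta_2>0$ for all large $n$ divisible by $3$.*

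*Proof.* See Appendix 5. ∎

## 6 CONCLUSION

With known coefficients, support recovery for FRCOMA follows from the gradient at one deterministic point. The same argument tolerates errors of order $o_p(\lambda_2/n)$ in the regressors $K_lu^*$, and this order is sharp. The guarantee for the joint estimator holds as stated, but only because its hypotheses are incompatible. An informative guarantee for that estimator will need different assumptions, for which the group Lasso conditions of Bach (2008) are a natural starting point.

## Appendix 1 - Proof of Proposition 1

Let $\theta^0+\Delta$ be the minimizer. For $l\notin S$ we have $\Delta_l\ge0$ and $d_l>0$. Therefore

$$0\ge d^T\Delta+\Delta^TH\Delta\ge-|d_S||\Delta|+m|\Delta|^2,$$

so $|\Delta|\le\rho$. By Eq. (3), the coordinates of the minimizer in $S$ are positive. For $l\notin S$, the $l$-th partial derivative at the minimizer is $d_l+2(H\Delta)_l\ge d_l-2M\rho>0$. That coordinate is thus zero, since otherwise decreasing it would lower $F$. ∎

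## Appendix 2 - Proof of Theorem 1

Fix $0<m<M$ such that the eigenvalues of $C$ lie in $(m,M)$. For large $n$, so do those of $C_n$. We apply Proposition 1 to $F=q(u^*,\cdot)/n$ at the point $\theta^0$ of Eq. (6), with $H=C_n$.

The residual at $\theta^0$ is $\epsilon+\frac t2\sum_ha_hK_hu^*$. Differentiating Eq. (2) gives

$$\frac dt=\mathbf 1-C_na+R-Z,\qquad R_l=\frac{\lambda_1\langle K_lu^*,u^*\rangle}{\lambda_2},\qquad Z_l=\frac{2\langle K_lu^*,\epsilon\rangle}{\lambda_2}. \tag{A1}$$

Here $\mathbf 1-C_na\to v$ and every $R_l\ge0$. Moreover $R_S\to0$, because $\sum_l\theta_l^*R_l=O(n\lambda_1/\lambda_2)$ by Eq. (4).

Put $\delta=m\xi/(8M)$. By Eq. (5), for all large $n$ the event $|Z|\le\delta$ implies

$$|d_S|\le2\delta t,\qquad d_l\ge(\xi-2\delta)t>\xi t/2\quad(l\notin S).$$

The first inequality gives $2M\rho\le\xi t/2$, so the second condition of Eq. (3) holds. The first condition holds for large $n$, since $t\to0$ and $\theta_l^0\to\theta^*_l>0$ on $S$. Thus $\tilde\theta$ has support $S$ whenever $|Z|\le\delta$.

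Each $Z_l$ is centered Gaussian with variance at most $4\sigma^2Mn/\lambda_2^2$. Hence

$$P(|Z|>\delta)\le\sum_{l=1}^pP\Big(|Z_l|>\frac{\delta}{\sqrt p}\Big)\le2p\exp\Big(-\frac{\delta^2}{8p\sigma^2M}\cdot\frac{\lambda_2^2}{n}\Big).$$

This is $o(e^{-n^{c_2}})$, because $\lambda_2^2/n^{1+c_2}\to\infty$. ∎

## Appendix 3 - Proof of Theorem 2

Let $\Pi$ be the orthogonal projection onto $(\operatorname{ran}T)^n$, so that $K_l=\Pi K_l\Pi$. By Assumption 4, $\theta^*\ne0$ and $k_-\Pi\preceq K_*\preceq k_+\Pi$ for constants $k_\pm>0$. With Assumption 5, this gives, for some $c>0$ and all large $n$,

$$\|K_lu^*\|=O(\sqrt n),\qquad\|\Pi u^*\|\le\frac{\|K_*u^*\|}{k_-}=O(\sqrt n),\qquad\langle K_*u^*,u^*\rangle\ge\frac{\|K_*u^*\|^2}{k_+}\ge cn. \tag{A2}$$

Choose $u^\circ\in\operatorname{ran}\Pi$ with $K_*u^\circ=\Pi y$. Then $\langle K_*u^\circ,u^\circ\rangle\le\|y\|^2/k_-=O_p(n)$. Put $s=\sqrt{n\lambda_1/\lambda_2}\to0$. In the inequality $q(\hat u,\hat\theta)\le q(u^\circ/s,s\theta^*)$, cancel $\|y-\Pi y\|^2$ and drop the nonnegative $\lambda_1$ term on the left. This leaves

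$$\|\Pi y-K_{\hat\theta}\hat u\|^2+\lambda_2|\hat\theta|_1\le O_p(n\lambda_1/s)+s\lambda_2|\theta^*|_1=O_p(s\lambda_2).$$

So $\|\Pi y-K_{\hat\theta}\hat u\|=o_p(\sqrt n)$ and $|\hat\theta|_1=o_p(1)$. The latter gives $\|K_{\hat\theta}u^*\|_n=o_p(1)$.

Taking the inner product of Eq. (1) with $\Pi u^*$ yields

$$\langle\Pi\hat u,K_{\hat\theta}u^*\rangle=\langle K_*u^*,u^*\rangle+\langle\epsilon,\Pi u^*\rangle-\langle\Pi y-K_{\hat\theta}\hat u,\Pi u^*\rangle.$$

By Eq. (A2), the three terms on the right are respectively at least $cn$, $O_p(\sqrt n)$ and $o_p(n)$. The Cauchy–Schwarz inequality gives

$$\|\Pi\hat u\|_n\,\|K_{\hat\theta}u^*\|_n\ge c-o_p(1),$$

so $\|\Pi\hat u\|_n\to\infty$ in probability. Since $\|\hat u-u^*\|_n\ge\|\Pi\hat u\|_n-\|\Pi u^*\|_n$ and $\|\Pi u^*\|_n=O(1)$, part (i) follows. By (i), the hypothesis of (ii) never holds, which proves (ii). ∎

## Appendix 4 - Proof of Theorem 3

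We apply Proposition 1 to $q(\bar u,\cdot)/n$, with $\theta^0$, $m$ and $M$ as in Appendix 2. Eq. (7) gives $H=C_n(\bar u)\to C$ in probability. The gradient at $\theta^0$ satisfies

$$\frac{d_l}t=1-\frac2{\lambda_2}\langle K_l\bar u,\,y-K_{\theta^0}\bar u\rangle+\frac{\lambda_1}{\lambda_2}\langle K_l\bar u,\bar u\rangle.$$

The last term is $o_p(1)$, because $0\le\langle K_l\bar u,\bar u\rangle\le\|K_l\bar u\|\,\|K_*\bar u\|/k_-=O_p(n)$.

In the first inner product, both vectors have norm $O_p(\sqrt n)$. Each changes by $o_p(t\sqrt n)$ when $\bar u$ is replaced by $u^*$, so the inner product changes by $o_p(\lambda_2)$. By the computation in Eq. (A1),

$$d/t=\mathbf 1-C_na-Z+o_p(1)=v+o_p(1).$$

Thus $\rho=o_p(t)$, and Eq. (5) shows that Eq. (3) holds with probability tending to one. ∎

## Appendix 5 - Proof of Proposition 2

In this scenario $(\Pi y)_i=\alpha_iw$ almost surely. We keep $m$, $t$ and $s$ as above.

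**(i)** Fix $L>2/m$. Put $\theta'=(1,Lt)$ and $\bar u_i=\alpha_iw/(\alpha_i+Lt\beta_i)$. Then $\bar u_i-u_i^*=O(t)$ uniformly in $i$, which gives both error bounds and $C_n(\bar u)\to C$.

Since $K_{\theta'}\bar u=\Pi y$, the gradient of $q(\bar u,\cdot)/n$ at $\theta'$ is $t\mathbf 1+O(\lambda_1)$. Its norm is at most $2t$ for large $n$. Comparing the values at $\bar\theta$ and $\theta'$ gives $m|\bar\theta-\theta'|^2\le2t|\bar\theta-\theta'|$. Hence $\bar\theta_2\ge(L-2/m)t>0$.

**(ii)** Write $\theta=s\phi$, $k_i=\phi_1\alpha_i+\phi_2\beta_i$ and $\tau=\lambda_1/s=\sqrt{\lambda_1\lambda_2/n}\to0$. For fixed $\phi$, Eq. (2) is minimized by $u_i=\alpha_iw/(s(k_i+\tau))$. The minimum value is $\|y-\Pi y\|^2+s\lambda_2\Phi_n(\phi)$, where

$$\Phi_n(\phi)=\frac1n\sum_{i=1}^n\frac{\alpha_i^2}{k_i+\tau}+\phi_1+\phi_2.$$

The function $\Phi_n$ is convex and coercive on $\mathbb R^2_+$. Any minimizer $\hat\phi$ therefore yields a global minimizer $(\hat u,\hat\theta)$.

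Since $k_1+k_2+k_3=7(\phi_1+\phi_2)$, the functions $\Phi_n$ converge to

$$\Phi(\phi)=\frac13\sum_{j=1}^3\Big(\frac{\alpha_j^2}{k_j}+\frac37k_j\Big),$$

locally uniformly where $\phi_1>0$. Each summand is smallest exactly when $k_j=\gamma\alpha_j$, with $\gamma=\sqrt{7/3}$. So $(\gamma,0)$ is the unique minimizer of $\Phi$, and convexity gives $\hat\phi\to(\gamma,0)$. It follows that $\gamma s\hat u_i\to w$ uniformly in $i$. We take $\kappa_n=\gamma s$.

Now let $3\mid n$. Over one period, $\sum_j(\alpha_j-\beta_j)=0$ and $\sum_j(\alpha_j-\beta_j)/\alpha_j=1/4$. Uniformly for $\phi_1$ near $\gamma$, it follows that

$$(\partial_2-\partial_1)\Phi_n(\phi_1,0)=\frac13\sum_{j=1}^3\frac{(\alpha_j-\beta_j)\alpha_j^2}{(\phi_1\alpha_j+\tau)^2}=-\frac{\tau}{6\phi_1^3}+O(\tau^2).$$

This is negative for large $n$, so moving weight from the first coordinate to the second lowers $\Phi_n$. No such point $(\phi_1,0)$ is a minimizer, and hence $\hat\theta_2>0$. ∎
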